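\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title[Groups of Order $pq$ and Rank Inequalities]{A Short Proof that Groups of Order $pq$ Satisfy the Linear Rank Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Markin, Thomas and Oggier proved that groups of order $pq$, with $p,q$ distinct primes, satisfy ten linear rank inequalities in five subgroups, by treating the inequalities one at a time. We derive this from a single identity, which writes the logarithm of the index of a subgroup as a positive combination of two dimensions. The proof applies to every linear rank inequality valid over all fields, in any number of subgroups. We extend the conclusion to groups of order $p^2q$, including the case that they left open, and to all groups of order less than 24. This removes the computer check from their proof that $S_4$ is a violator of least order.
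\end{abstract}

\maketitle

\section{Introduction}

Let $G_1,\ldots,G_n$ be subgroups of a finite group $G$, and put $G_\Ac=\cap_{i\in\Ac}G_i$ for $\Ac\subseteq\{1,\ldots,n\}$, with $G_\emptyset=G$. If $X$ is a uniformly random element of $G$, the cosets $XG_i$, $i\in\Ac$, have joint entropy
\[
h(\Ac)=\log\,[G:G_\Ac]
\]
(see \cite{CY}). Subspaces $U_1,\ldots,U_n$ of a finite dimensional vector space define a set function of the same kind, their \emph{rank function}
\[
h(\Ac)=\dim U_\Ac,\qquad U_\Ac=\sum_{i\in\Ac}U_i .
\]
In this paper a \emph{linear rank inequality} is an inequality $\sum_\Ac a_\Ac h(\Ac)\geq 0$, with real coefficients, that holds for all rank functions over all fields. We say that $G$ \emph{satisfies} it if it holds with $h(\Ac)=\log\,[G:G_\Ac]$ for every choice of $G_1,\ldots,G_n$. Otherwise $G$ is a \emph{violator}.

For $n=4$, the linear rank inequalities are generated by those of Shannon and Ingleton \cite{HRSV}. Mao and Hassibi \cite{MH} found that $S_5$ violates the Ingleton inequality, and Craven \cite{Craven} proved that no metacyclic group does. For $n=5$, Dougherty, Freiling and Zeger \cite{DFZ} completed the list with 24 further inequalities. Markin, Thomas and Oggier \cite{MTO} studied the first ten of these, which we call the \emph{DFZ inequalities}. Their main theorem \cite[Proposition 2]{MTO} is that groups of order $pq$ satisfy all ten; the first two had been treated in \cite{Allerton}. Their proof uses common information to reduce to $|G_1|=|G_2|=p$, lists the possible values of each term, and then follows divisibility by $q$ through each inequality separately.

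We give a proof in which the form of the inequality plays no role. For $|G|=pq$ with $p<q$, we show that
\[
h=(\log p)\,r+\Big(\log\frac qp\Big)\,r',
\]
where $r$ is the rank function of some subspaces of a plane and $r'$ is that of some subspaces of a line. Both weights are positive, so any linear inequality true for $r$ and $r'$ is true for $h$.

The plane comes from a classical fact: a nonabelian group of order $pq$ has the same subgroup lattice as $\FF_q^2$ (see \cite{Baer} and \cite[Section 2.2]{Schmidt}). The idea of transferring inequalities from abelian groups is also known. Thomas, Markin and Oggier \cite{TMO} asked when a group has exactly the same indices as an abelian group, and showed that it must then be nilpotent, which rules out the nonabelian groups of order $pq$. The step added here is to allow a weighted sum, in which the term $(\log\frac qp)\,r'$ corrects the indices that the lattice isomorphism gets wrong.

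In Section \ref{sec:ten}, we recall the DFZ inequalities and why subspaces satisfy them.

In Section \ref{sec:pq}, we prove the main theorem. That proof uses nothing from the later sections.

In Section \ref{sec:p2q}, we extend the method to groups of order $p^2q$, for which the case $|G_1|=|G_2|=p$ was left open in \cite{MTO}.

In Section \ref{sec:viol}, we recall the violations by $S_4$ found in \cite{MTO}, and show by hand that no group of smaller order violates any linear rank inequality.

\section{Ten Group Inequalities}
\label{sec:ten}

We denote unions of index sets by juxtaposition, and set
\[
I(R;S|T)=h(RT)+h(ST)-h(RST)-h(T),\qquad I(R;S)=I(R;S|\emptyset).
\]
Numbered as in \cite{DFZ,MTO}, the DFZ inequalities are
\begin{align}
I(1;2)&\leq I(1;2|3)+I(1;2|4)+I(3;4|5)+I(1;5),\label{eq:1}\\
I(1;2)&\leq I(1;2|3)+I(1;3|4)+I(1;4|5)+I(2;5),\label{eq:2}\\
I(1;2)&\leq I(1;3)+I(1;2|4)+I(2;5|3)+I(1;4|35),\label{eq:3}\\
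I(1;2)&\leq I(1;3)+I(1;2|45)+I(2;4|3)+I(1;5|34),\label{eq:4}\\
I(1;2)&\leq I(1;3)+I(2;4|3)+I(1;5|4)+I(1;2|35)+I(2;3|45),\label{eq:5}\\
I(1;2)&\leq I(1;3)+I(2;4|5)+I(4;5|3)+I(1;2|34)+I(1;3|45),\label{eq:6}\\
I(1;2)&\leq I(2;4)+I(1;3|4)+I(1;5|3)+I(2;4|35)+I(1;2|45),\label{eq:7}\\
2I(1;2)&\leq I(3;4)+I(34;5)+I(1;2|3)+I(1;2|4)+I(1;2|5),\label{eq:8}\\
2I(1;2)&\leq I(1;3)+I(4;5)+I(1;2|4)+I(1;2|5)+I(2;45|3),\label{eq:9}\\
2I(1;2)&\leq I(3;4)+I(1;5)+I(1;2|3)+I(1;2|4)+I(2;4|5)+I(1;3|45).\label{eq:10}
\end{align}

The next lemma is the starting point of \cite{MTO} as well, and it is all we need to know about these inequalities. For completeness we include a condensed form of the common information argument of \cite{DFZ}.

\begin{lem}[\cite{DFZ}]\label{lem:dfz}
Inequalities \eqref{eq:1}--\eqref{eq:10} are linear rank inequalities.
\end{lem}

\begin{proof}
Put $Z=U_1\cap U_2$ and $y_T=\dim(Z+U_T)-\dim U_T\geq0$. Then $y_\emptyset=I(1;2)$, the number $y_T$ does not increase when $T$ grows, and $y_T=0$ if $T$ contains $1$ or $2$. Submodularity of $T\mapsto\dim(Z+U_T)$ reads
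\[
I(R;S|T)\geq y_T+y_{RST}-y_{RT}-y_{ST}.
\]
Apply this to every term on the right hand side of an inequality, and subtract the left hand side. The result is nonnegative in each case:
\[
\begin{array}{rl@{\qquad}rl}
\eqref{eq:1}&(y_3-y_{35})+(y_4-y_{45})+y_{345}, & \eqref{eq:6}& y_5-y_{35},\\
\eqref{eq:2}&(y_3-y_{34})+(y_4-y_{45}), & \eqref{eq:7}&(y_3-y_{34})+(y_{45}-y_{345}),\\
\eqref{eq:3}& y_4-y_{345}, & \eqref{eq:8}& y_{345},\\
\eqref{eq:4}& y_{45}-y_{345}, & \eqref{eq:9}& y_{45}-y_{345},\\
\eqref{eq:5}&(y_4-y_{34})+(y_{35}-y_{345}), & \eqref{eq:10}& y_{34}-y_{345}.
\end{array}
\]
\end{proof}

\section{Groups of Order $pq$}
\label{sec:pq}

\begin{thm}\label{thm:pq}
A group $G$ of order $pq$, with $p<q$ primes, satisfies every linear rank inequality, in any number of subgroups. In particular it satisfies \eqref{eq:1}--\eqref{eq:10}.
\end{thm}

\begin{proof}
By Sylow's theorem, $G$ has a unique subgroup $Q$ of order $q$. Choose pairwise distinct lines $\ell_K$ through the origin of $\RR^2$, one for each subgroup $K$ of prime order. To every subgroup $K$ of $G$ attach subspaces $U(K)\subseteq\RR^2$ and $U'(K)\subseteq\RR$ as follows:
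\[
\begin{array}{c|cccc}
|K| & 1 & p & q & pq\\ \hline
U(K) & \RR^2 & \ell_K & \ell_K & 0\\
U'(K) & \RR & \RR & 0 & 0\\
{[G:K]} & pq & q & p & 1
\end{array}
\]
Each of the four columns satisfies
\begin{equation}\label{eq:key}
[G:K]=p^{\dim U(K)}\,(q/p)^{\dim U'(K)}.
\end{equation}

Both maps turn intersections into sums. For $U'$, this holds because $U'(K)=0$ exactly when $K\supseteq Q$. For $U$, the equality $U(K\cap L)=U(K)+U(L)$ is clear if one of $K,L$ contains the other. If not, they are distinct subgroups of prime order, so $K\cap L=1$ and $\ell_K+\ell_L=\RR^2$.

Taking $K=G_\Ac$ in \eqref{eq:key} therefore gives
\[
\log\,[G:G_\Ac]=(\log p)\,\dim\sum_{i\in\Ac}U(G_i)+\Big(\log\frac qp\Big)\dim\sum_{i\in\Ac}U'(G_i).
\]
This is a combination of two rank functions with positive coefficients, so it satisfies every linear rank inequality.
\end{proof}

\begin{exmp}
Let $G_1,G_2,G_3$ be the subgroups of order 2 in $S_3$. Then $h(\Ac)=\log3$ for $|\Ac|=1$, and $h(\Ac)=\log6$ for $|\Ac|\geq2$. This is $\log 2$ times the rank function of three distinct lines in a plane, plus $\log\frac32$ times that of three equal lines.
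\end{exmp}

\section{Groups of Order $p^2q$}
\label{sec:p2q}

For larger groups it is more convenient to work with the dual construction. We write $\Omega(K)$ for the number of prime factors of $|K|$, counted with multiplicity, and $C_k$ for the cyclic group of order $k$.

\begin{defn}
A function $d$ on the subgroups of $G$ is \emph{linear} if $d(K)=\dim\phi(K)$, where $\phi$ sends subgroups to subspaces of a finite dimensional vector space and $\phi(K\cap L)=\phi(K)\cap\phi(L)$ for all $K,L$.
\end{defn}

\begin{lem}\label{lem:transfer}
Suppose that $\log|K|=\sum_j c_jd_j(K)$ for all $K\leq G$, where the sum is finite, $c_j\geq0$, and each $d_j$ is linear. Then $G$ satisfies every linear rank inequality.
\end{lem}

\begin{proof}
Write $d_j=\dim\phi_j$, and let $U_j(K)$ be the annihilator of $\phi_j(K)$ in the dual of $\phi_j(G)$. Then $U_j$ turns intersections into sums, and $\log\,[G:K]=\sum_jc_j\dim U_j(K)$. We conclude as in Theorem \ref{thm:pq}.
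\end{proof}

The next lemma supplies linear functions. Its use of binary digits is borrowed from the treatment of dihedral 2-groups in \cite[Proposition 11]{TMO}.

\begin{lem}\label{lem:coset}
Let $N\leq G$ be cyclic, elementary abelian, or isomorphic to $C_4\times C_2$. For $t\in G$, put $\varepsilon_t(K)=1$ if $K$ meets $Nt$, and $\varepsilon_t(K)=0$ otherwise. Then $\Omega(K\cap N)$ and $\Omega(K\cap N)+\varepsilon_t(K)$ are linear functions of $K$.
\end{lem}

\begin{proof}
We first attach to each coset $C$ of each subgroup $W\leq N$ an affine subspace $\overline C$ of a fixed vector space $V$ over a field $\FF$, with the following properties: $\overline W$ is a linear subspace of dimension $\Omega(W)$, $\overline C$ is a translate of $\overline W$, and $\overline{C\cap C'}=\overline C\cap\overline{C'}$ for any two cosets, where $\overline\emptyset=\emptyset$.
\begin{itemize}
\item If $N$ is elementary abelian, take $V=N$ and $\overline C=C$.
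\item If $N=\ZZ/k\ZZ$, let $E$ be the set of prime powers $e>1$ dividing $k$, and take $V=\RR^E$. For $m\mid k$, send the class of $x$ modulo $m$ to the set of $v\in V$ such that $v_e$ is the remainder of $x$ on division by $e$, for all $e\in E$ dividing $m$. Intersections are preserved by the Chinese remainder theorem.
\item If $N=\ZZ/4\ZZ\times\ZZ/2\ZZ$, define a bijection $\theta:N\to\FF_2^3$ by $\theta(a+2b,c)=(a,b,c)$ for $a,b,c\in\{0,1\}$, and take $\overline C=\theta(C)$. The vector $\theta(x+w)$ equals $\theta(x)+\theta(-w)$ if $x$ and $w$ both have odd first coordinate, and $\theta(x)+\theta(w)$ otherwise. Thus $\theta(x+W)\subseteq\theta(x)+\theta(W)$, with equality by counting. Taking $x\in W$ shows that $\theta(W)$ is a subspace.
\end{itemize}

Given $K\leq G$, put $W=K\cap N$ and $C=\{x\in N: xt\in K\}$, which is empty or a coset of $W$. The map $K\mapsto\overline W$ shows that $\Omega(K\cap N)$ is linear. Next let $\phi(K)\subseteq V\oplus\FF$ be spanned by $\overline W\times\{0\}$ and $\overline C\times\{1\}$. It has dimension $\Omega(W)+\varepsilon_t(K)$, and its slices at last coordinate $0$ and $1$ are $\overline W$ and $\overline C$. These two slices determine a subspace of $V\oplus\FF$, and both preserve intersections as functions of $K$. Hence so does $\phi$.
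\end{proof}

\begin{cor}\label{cor:index}
If such a subgroup $N$ is normal of prime index in $G$, then $\Omega$ is linear on the subgroups of $G$.
\end{cor}

\begin{proof}
For $t\notin N$, we have $\Omega(K)=\Omega(K\cap N)+\varepsilon_t(K)$.
\end{proof}

\begin{prop}\label{prop:ppq}
A group $G$ of order $pq^2$ or $p^2q$, with $p<q$ primes, satisfies every linear rank inequality.
\end{prop}

\begin{proof}
Let $P$ and $Q$ be Sylow subgroups for $p$ and $q$. By Sylow's theorem, $Q$ is normal unless $|G|=p^2q$ and $q\mid p^2-1$. The exception forces $p=2$ and $q=3$, and the only group of order 12 with a non-normal Sylow 3-subgroup is $A_4$.

When $Q$ is normal, $w(K)=\Omega(K\cap Q)$ is the exponent of $q$ in $|K|$. It is linear by Lemma \ref{lem:coset}, since $Q$ is cyclic or elementary abelian. In each of the three cases below we verify the hypothesis of Lemma \ref{lem:transfer}.

\smallskip
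{\bf Case 1: $Q$ is normal, and either $|Q|=q^2$, or $|Q|=q$ and $P$ acts non-faithfully on $Q$.}
If $|Q|=q^2$, put $N=Q$. Otherwise $P$ has a subgroup $Z$ of order $p$ centralizing $Q$. As $P$ is abelian, $Z$ is central in $G$, and we put $N=QZ\cong C_{pq}$. Either way $N$ is normal of index $p$, so $\Omega$ is linear by Corollary \ref{cor:index}, and
\[
\log|K|=(\log p)\,\Omega(K)+\Big(\log\frac qp\Big)\,w(K).
\]

{\bf Case 2: $Q$ is normal of order $q$, and $P$ acts faithfully on $Q$.}
Now $P$ embeds in $\mathrm{Aut}(Q)\cong C_{q-1}$, so $P=\langle t\rangle$ is cyclic and $p^2<q$. Apply Lemma \ref{lem:coset} with $N=Q$. The image of $K$ in $G/Q\cong C_{p^2}$ has order $p^{\varepsilon_t(K)+\varepsilon_{t^p}(K)}$, whence
\[
\log|K|=(\log p)(w+\varepsilon_t)(K)+(\log p)(w+\varepsilon_{t^p})(K)+\Big(\log\frac q{p^2}\Big)\,w(K).
\]

{\bf Case 3: $G=A_4$.}
The proper nontrivial subgroups are the Klein group $V_4$, its three subgroups of order 2, and four subgroups of order 3. The five lines of $\FF_4^2$ form five planes of $\FF_2^4$, any two meeting in $0$. Identify $V_4$, together with its subgroups, with one of these planes. Send the subgroups of order 3 to the other four planes, and $G$ to $\FF_2^4$. Intersections are preserved, so if $|K|=2^{u}3^{v}$, then $u+2v$ is a linear function of $K$. So is $u=\Omega(K\cap V_4)$, and
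\[
\log|K|=(\log\sqrt3)\,(u+2v)+\Big(\log\frac2{\sqrt3}\Big)\,u .\qedhere
\]
\end{proof}

\begin{rem}
Case 2 includes the Frobenius group of order 20, in which distinct Sylow 2-subgroups meet trivially. This group is a counterexample to Proposition 3 in the arXiv version of \cite{MTO}, which is used there for the partial results on order $p^2q$. Proposition \ref{prop:ppq} shows that the DFZ inequalities nevertheless hold as claimed.
\end{rem}

\section{Group Violations}
\label{sec:viol}

\subsection{Violations by $S_4$}
The two violations below are those of \cite{MTO}. They can be checked with the formula
\[
I(R;S|T)=\log\frac{|G_T|}{|G_{RT}G_{ST}|}.
\]
In $S_4$, let $F_i$ be the stabilizer of the point $i$, let $V_4$ be the normal Klein subgroup, and put $A=\langle(1,2),(3,4)\rangle$ and $B=\langle(1,3),(2,4)\rangle$.
\begin{itemize}
\item For $(G_1,\ldots,G_5)=(F_1,F_4,A,B,V_4)$, inequality \eqref{eq:1} becomes the false statement $\log\frac43\leq0+0+0+0$.
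\item For $(G_1,\ldots,G_5)=(F_1,A,V_4B,F_4,B)$, inequality \eqref{eq:3} becomes the false statement $\log2\leq0+\log\frac32+0+0$.
\end{itemize}

\subsection{Smallest Violators}
In \cite{MTO}, the orders 12, 16, 18 and 20 were excluded by computer, for the ten DFZ inequalities. The next result needs no computer and covers all linear rank inequalities.

\begin{prop}\label{prop:small}
Every group of order less than 24 satisfies every linear rank inequality.
\end{prop}

\begin{proof}
Replacing $G$ and the $G_i$ by $G\times C_k$ and $G_i\times C_k$ changes no index. Every positive integer less than 24 divides either 16 or a number $p^2q$ with $p,q$ distinct primes. By Proposition \ref{prop:ppq}, we may thus assume that $|G|=16$.

Take a normal subgroup $M$ of order 4. Since $|\mathrm{Aut}(M)|$ is 2 or 6, the centralizer of $M$ has index at most 2, and so contains a subgroup $N\supset M$ of order 8. This subgroup has index 2 in $G$. It is abelian because $M$ is central of index 2 in it, so it is $C_8$, $C_4\times C_2$ or $C_2^3$. By Corollary \ref{cor:index}, $\Omega$ is linear, and Lemma \ref{lem:transfer} applies to $\log|K|=(\log2)\,\Omega(K)$.
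\end{proof}

\begin{cor}
The least order of a group that violates some linear rank inequality, in any number of subgroups, is 24. It is attained by $S_4$.
\end{cor}

\begin{proof}
Combine Proposition \ref{prop:small} with Lemma \ref{lem:dfz} and the violations above.
\end{proof}

\end{document}
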